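# A regularized potential reduction method for the KKT conditions of generalized Nash equilibrium problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The interior-point method of Dreves, Facchinei, Kanzow, and Sagratella solves the KKT system of a smooth, player-convex generalized Nash equilibrium problem under three global assumptions: nonsingular Jacobians, a coercive constraint violation, and the extended Mangasarian–Fromovitz condition at every point. We add one scalar regularization variable to their method. Suppose that the nonsingularity assumption holds, and that either every variable has at least one bound or the private strategy sets are bounded and have Slater points. If the KKT set is nonempty and bounded, then from every starting point the new iterates are bounded and accumulate only at KKT points. No constraint qualification is imposed on the coupling constraints, and players may be infeasible away from the solutions. The original method can fail in this situation. If the multipliers are unbounded, the primal iterates are still bounded and accumulate only at equilibria, provided that a KKT point exists, the solution set is bounded, and the feasible sets are nonempty and lower semicontinuous near it. For almost all linear perturbations of the data that retain the structural assumptions, the iterates converge if and only if a KKT point exists. Under additional assumptions we also prove an iteration bound that is polynomial in the inverse tolerance, with a dimension-dependent exponent.

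**Key words.** generalized Nash equilibrium problem, KKT conditions, interior-point method, regularization, constraint qualification, global convergence

**AMS subject classifications.** 90C33, 90C51, 91A10, 65K05

## 1. Introduction

In a generalized Nash equilibrium problem (GNEP), each of $N$ players controls a block $x^\nu\in\mathbb R^{n_\nu}$ of the vector $x=(x^\nu,x^{-\nu})\in\mathbb R^n$, and player $\nu$ wants to solve

$$\min_{x^\nu}\ \theta_\nu(x^\nu,x^{-\nu})\quad\text{s.t.}\quad g_i(x^\nu,x^{-\nu})\le 0\ \text{ for all } i \text{ with } \nu\in P_i. \tag{1.1}$$

Here $i=1,\dots,m$, and the nonempty set $P_i$ lists the *owners* of constraint $i$. An equilibrium is a vector whose blocks solve these problems simultaneously. By listing a constraint once for each owner, one can always make the sets $P_i$ singletons, which is the setting of [5]. Larger sets $P_i$ give a shared constraint a common multiplier, as in [15].

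We write $g_i(y;x)$ for the value of $g_i$ at the vector whose blocks are $y^\nu$ for $\nu\in P_i$ and $x^\nu$ otherwise. Two assumptions are in force throughout:

**A1.** The functions $\theta_\nu(\cdot,x^{-\nu})$ and $g_i(\cdot\,;x)$ are convex for every $x$.

**A2.** The functions $\theta_\nu$ and $g_i$ are $C^2$ on $\mathbb R^n$.

Dreves, Facchinei, Kanzow, and Sagratella [5] applied the potential reduction method of Monteiro and Pang [12] to the KKT system of (1.1). If the Jacobians are nonsingular in the interior region, all accumulation points of their method are solutions. To ensure that accumulation points exist, they require a coercive constraint violation and the extended Mangasarian–Fromovitz constraint qualification (EMFCQ) at every point of $\mathbb R^n$. The last condition is severe. For a player with bounded polyhedral feasible sets given by affine constraints, it allows the rivals only to translate the feasible set (Proposition 2.2). Nor can it simply be deleted from their theorem (Example 2.3).

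The method was extended to quasi-variational inequalities in [7] and combined with a quadratically convergent local phase in [4]. Penalty and augmented Lagrangian methods [10], [14] need constraint qualifications only at limit points, but they presuppose that the penalized games can be solved. The recent method of Diao, Dai, and Zhang [3] relies on a quantitative monotonicity condition and on the solvability of linearized subproblems. Homotopy methods can avoid nonsingularity assumptions, but need global conditions on the feasible set; see, e.g., [18].

Our purpose is to replace the global EMFCQ by a condition on the solution set. The new method has one more scalar variable than that of [5], and each iteration still requires one $n\times n$ linear system. Assume the nonsingularity condition of [5], and assume that every variable has at least one bound or that the private strategy sets are bounded and have Slater points. More general hypotheses, some of which allow singular Jacobians, are given in section 3.1. With the parameter rules of [5], we prove the following for every starting point.

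- If the KKT set is nonempty and bounded, the iterates are bounded and accumulate only at KKT points. If one KKT point is isolated, the whole sequence converges to it.
- If a KKT point exists, the solution set is bounded, and the feasible sets are nonempty and lower semicontinuous near it, then the primal iterates are bounded and accumulate only at equilibria. The multipliers may be unbounded.
- Outside a null set of linear cost terms and right-hand sides, the iterates converge if and only if a KKT point exists.

The main result, Theorem 3.10, covers every game to which the global convergence result of [5] applies. It retains an assumption of nonsingularity or $P_0$ type.

Several ingredients are borrowed. For $P_0$ complementarity problems, Facchinei and Kanzow [6] and Sun [16] showed that regularization gives bounded iterates when the solution set is nonempty and bounded. We adapt a coercivity argument from [6] and, as in [16], treat the regularization parameter as an unknown. Our connectedness argument is in the spirit of the theory of weakly univalent maps [9], and homeomorphism properties of interior-point maps go back at least to [11]. Primal-dual regularization is also well known in interior-point methods for optimization [8]. What is added here is the observation that the nonsingularity condition of [5] survives dual regularization, and a potential function that controls the iterates even when the multipliers diverge.

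Section 2 recalls the KKT conditions and the result of [5]. Section 3 contains the new method and its convergence theory, and section 4 gives an iteration bound.

As for notation, $JG$ is the Jacobian of a map $G$, $e$ is the vector of ones, and $\lambda\circ w$ is the componentwise product. A $P_0$-matrix is a square matrix with nonnegative principal minors. Norms are Euclidean. The letters $C$ and $\alpha$ denote positive constants that do not depend on the sequence index and may change from line to line.

## 2. The KKT conditions

Let $f(x):=(\nabla_{x^\nu}\theta_\nu(x))_{\nu=1}^N$, let $E(x)$ be the $n\times m$ matrix with columns $E_i(x):=\nabla_y g_i(y;x)|_{y=x}$, and put $F(x,\lambda):=f(x)+E(x)\lambda$. The KKT set is

$$\mathcal K:=\{(x,\lambda)\mid F(x,\lambda)=0,\ \lambda\ge0,\ g(x)\le0,\ \lambda^Tg(x)=0\}.$$

We also define $X(x):=\{y\mid g(y;x)\le0\}$ and the solution set

$$\mathcal S:=\{x\mid x\in X(x),\ f(x)^T(y-x)\ge0\ \ \forall\, y\in X(x)\}.$$

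By A1, the $x$-part of a KKT point lies in $\mathcal S$. Testing with vectors $y$ that differ from $x$ in one block shows that every point of $\mathcal S$ is an equilibrium. If all $P_i$ are singletons, then $X(x)$ is the product of the players' feasible sets, and $\mathcal S$ is the set of all equilibria.

With slack variables $w$ and $z=(x,\lambda,w)$, set

$$H(z):=\begin{pmatrix}F(x,\lambda)\\ g(x)+w\\ \lambda\circ w\end{pmatrix},\qquad Z_I:=\{z\mid \lambda>0,\ w>0,\ g(x)+w>0\}.$$

For $z\in Z_I$, block elimination gives

$$|\det JH(z)|=w_1\cdots w_m\,|\det Q(z)|,\qquad Q(z):=J_xF(x,\lambda)+E(x)\operatorname{diag}(\lambda_i/w_i)\,Jg(x). \tag{2.1}$$

Suppose that $J_xF(x,\lambda)$ is nonsingular and that

$$M(x,\lambda):=Jg(x)\,J_xF(x,\lambda)^{-1}E(x)$$

is a $P_0$-matrix. Then $\det Q=\det J_xF\cdot\det(I+\operatorname{diag}(\lambda_i/w_i)M)\neq0$, which is the criterion of [5, Theorem 4.6].

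For an index set $I\subseteq\{1,\dots,m\}$ we consider two conditions.

- $(\mathrm B_I)$ $\ \max_{i\in I}g_i(x)\to\infty$ as $\|x\|\to\infty$.
- $(\mathrm C_I)$ For every $x\in\mathbb R^n$ there is $d\in\mathbb R^n$ with $E_i(x)^Td<0$ for all $i\in I$ such that $g_i(x)\ge0$.

Algorithm 4.1 of [5] generates points $z^{k+1}=z^k+t_kd^k\in Z_I$ with $t_k\in(0,1]$. It decreases the potential $\zeta\log\|H\|^2-\sum_{i>n}\log H_i$, where $\zeta>m$. Its directions depend on a centering parameter $\sigma_k\in[0,1)$ and an accuracy parameter $\eta_k\ge0$, and they satisfy

$$\|H(z^k)+JH(z^k)d^k\|\le(\sigma_k+\eta_k)\|H(z^k)\|.$$

The parameters obey

$$\limsup_{k\to\infty}\sigma_k<1,\qquad \lim_{k\to\infty}\eta_k=0. \tag{2.2}$$

**THEOREM 2.1** ([5, Theorems 4.3 and 4.10]). *Let all $P_i$ be singletons, let $JH$ be nonsingular on $Z_I$, and let (2.2) hold. Then every accumulation point of that algorithm solves the KKT system. If $(\mathrm B_I)$ and $(\mathrm C_I)$ hold for $I=\{1,\dots,m\}$, the iterates are bounded.*

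Condition $(\mathrm C_I)$ for all constraints is the global EMFCQ. The next result shows how little coupling it permits.

**PROPOSITION 2.2.** *Let all $P_i$ be singletons and let the global EMFCQ hold. Suppose that the constraints of player $\nu$ are $Ax^\nu+Bx^{-\nu}\le b$ and that they define a nonempty bounded set for some $x^{-\nu}$. Then $B=AT$ for a matrix $T$, so all feasible sets of this player are translates of one polytope.*

*Proof.* By boundedness, $Ay\le0$ implies $y=0$. Hence $\max_i(Ax^\nu+Bx^{-\nu}-b)_i$ attains its minimum over $x^\nu$ for every $x^{-\nu}$. The minimum is negative, since otherwise the EMFCQ would give a descent direction. So the player is feasible for every $x^{-\nu}$.

If $\mu\ge0$ and $A^T\mu=0$, it follows that $\mu^TBx^{-\nu}\le\mu^Tb$ for all $x^{-\nu}$, and thus $B^T\mu=0$. By Stiemke's lemma, $\ker A^T$ contains a positive vector, so it is spanned by its nonnegative elements. Therefore $\ker A^T\subseteq\ker B^T$, which is the assertion. □

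Without the global EMFCQ, the method of [5] can fail on a game whose only equilibrium has no active constraint. The mechanism is the one found by Wächter and Biegler [17] in optimization.

*Example 2.3.* Let $\varphi(t):=t(1-t)$ and $L\ge1$, and consider

$$\begin{aligned}
&\text{Player 1: }\min_{x_1}\ \tfrac12x_1^2 &&\text{s.t. } -1\le x_1\le1,\quad x_1+1+L\varphi(x_2)\le0,\\
&\text{Player 2: }\min_{x_2}\ \tfrac12(x_2+1)^2 &&\text{s.t. } -2\le x_2\le2.
\end{aligned}$$

The matrix $Q(z)$ is triangular with positive diagonal, so $JH$ is nonsingular on $Z_I$. The constraint violation is coercive. The only KKT point is $x=(0,-1)$, $\lambda=0$.

Run the algorithm of [5] with $\eta_k\le1$ from $x^0=(0,1)$ and $\lambda^0=w^0=10e$. The vector $H(z^0)$ does not depend on $L$, and the potential is at least $2(\zeta-m)\log\|H\|$. Hence $\|H(z^k)\|\le C_0$ with $C_0$ independent of $L$, and $\|H(z^k)+t_kJH(z^k)d^k\|\le2C_0$. Add the two components of this vector that correspond to the constraint $-x_1-1\le0$ and to the coupling constraint. Since the new slacks are positive,

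$$L\big[\varphi(x_2^k)+\varphi'(x_2^k)(x_2^{k+1}-x_2^k)\big]\le3C_0.$$

If $x_2^k>\frac34\ge x_2^{k+1}$, the bracket is at least $\varphi(\frac34)=\frac3{16}$, because $\varphi$ is concave and $\varphi'(x_2^k)<0$. For $L>16C_0$ this is impossible. Thus $x_2^k>\frac34$ for all $k$, and the iterates stay away from the equilibrium.

## 3. Regularized interior-point method

Choose $\rho\in\{0,1\}$ and a possibly empty set $I_0\subseteq\{1,\dots,m\}$ of constraints that will not be regularized. Let $\Pi$ be the diagonal matrix with $\Pi_{ii}=0$ for $i\in I_0$ and $\Pi_{ii}=1$ otherwise. For $\xi=(x,\lambda,w,\varepsilon)$ define

$$R(\xi):=\begin{pmatrix}F(x,\lambda)+\rho\varepsilon x\\ g(x)+w-\varepsilon\Pi\lambda\\ \lambda\circ w\\ \varepsilon\end{pmatrix}=:\begin{pmatrix}s\\ r\\ c\\ \varepsilon\end{pmatrix}. \tag{3.1}$$

The zeros of $R$ with $\lambda,w\ge0$ correspond to the KKT points. The iterates and their images will lie in the open sets

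$$\Omega:=\{\xi\mid \lambda>0,\ w>0,\ \varepsilon>0,\ g(x)+w-\varepsilon\Pi\lambda>0\},\qquad V:=\mathbb R^n\times\mathbb R^{2m+1}_{++}.$$

We write the elements of $V$ as $u=(s,v)$ with $v=(r,c,\varepsilon)$. Fix $\zeta>m$, put $\kappa:=\zeta-m$, and let

$$a_1=\dots=a_{2m}:=1,\qquad a_{2m+1}:=\sqrt{3\kappa/2},\qquad a:=(0_n,a_1,\dots,a_{2m+1}).$$

The potential functions are

$$p(u):=\zeta\log\|u\|^2-\sum_{i=1}^{2m+1}a_i^2\log v_i,\qquad \psi(\xi):=p(R(\xi)).$$

The weight of $\log\varepsilon$ is chosen so that $\varepsilon$ cannot vanish much faster than the other residuals.

**LEMMA 3.1.** *The following statements hold for $u\in V$.*

(a) $p(u)\ge\frac\kappa2\log\|u\|$.

(b) *For every $p_0$ there is $\alpha>0$ such that $p(u)\le p_0$ implies*

$$\varepsilon\ge\alpha\|u\|^{4/3},\qquad \min_{i\le2m}v_i\ge\alpha\|u\|^{1+\kappa/2},\qquad \prod_{i\le2m}v_i\ge\alpha\|u\|^{2m+\kappa/2}.$$

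(c) $\nabla p(u)^T\big(-u+\sigma\frac{a^Tu}{\|a\|^2}a\big)\le-\frac\kappa2(1-\sigma)$ *for all $\sigma\in[0,1)$.*

*Proof.* Note that $2\zeta-\|a\|^2=\kappa/2$ and $v_i\le\|u\|$. This gives (a). For (b), start from

$$\prod_iv_i^{a_i^2}\ge\exp(-p_0)\|u\|^{2\zeta}$$

and replace the factors $v_i$ that are not being estimated by $\|u\|$.

For (c), we have $\nabla p(u)^Tu=\kappa/2$. Two applications of the Cauchy–Schwarz inequality yield

$$\frac{a^Tu}{\|a\|^2}\nabla p(u)^Ta=2\zeta\frac{(a^Tu)^2}{\|a\|^2\|u\|^2}-\frac{(\sum_i a_iv_i)(\sum_i a_i^3/v_i)}{\|a\|^2}\le2\zeta-\|a\|^2=\frac\kappa2.\qquad\square$$

**ALGORITHM 3.2** (Regularized Inexact Potential Reduction Method).

(S.0) Select $\xi^0\in\Omega$ and $\beta,\gamma\in(0,1)$, and put $k:=0$.

(S.1) Select $\sigma_k\in[0,1)$ and $\eta_k\ge0$. Find $d^k$ with $\nabla\psi(\xi^k)^Td^k<0$ and

$$\Big\|R(\xi^k)+JR(\xi^k)d^k-\sigma_k\frac{a^TR(\xi^k)}{\|a\|^2}a\Big\|\le\eta_k\|R(\xi^k)\|.$$

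(S.2) Let $t_k$ be the largest $t\in\{1,\beta,\beta^2,\dots\}$ for which

$$\xi^k+td^k\in\Omega\quad\text{and}\quad\psi(\xi^k+td^k)\le\psi(\xi^k)+\gamma t\nabla\psi(\xi^k)^Td^k.$$

(S.3) Put $\xi^{k+1}:=\xi^k+t_kd^k$, increase $k$ by one, and return to (S.1).

*Remark 3.3.* Any $x^0$ can be completed to a point of $\Omega$ by taking $w^0$ large. If $JR(\xi^k)$ is nonsingular, the exact solution of the linear system in (S.1) is a descent direction by Lemma 3.1(c). Since $\Omega$ is open and $\psi$ is $C^1$, the algorithm is then well defined.

We call a sequence $\{\xi^k\}\subseteq\Omega$ *vanishing* if $\|R(\xi^k)\|^2/\varepsilon_k\to0$. Because $\varepsilon_k\le\|R(\xi^k)\|$, this implies $R(\xi^k)\to0$. By (3.1), every accumulation point of $\{(x^k,\lambda^k)\}$ then lies in $\mathcal K$.

**THEOREM 3.4.** *Suppose that $R$ is a $C^1$-diffeomorphism of $\Omega$ onto $V$ and that (2.2) holds. Then every sequence generated by Algorithm 3.2 is vanishing.*

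*Proof.* Put $u^k:=R(\xi^k)$. The values $p(u^k)$ decrease, so $\{u^k\}$ is bounded by Lemma 3.1(a).

Suppose that $\|u^k\|\ge\delta>0$ on a subsequence. By Lemma 3.1(b), this subsequence lies in a compact subset of $V$. On a further subsequence we therefore have $\xi^k\to\bar\xi\in\Omega$ and $\sigma_k\to\bar\sigma<1$. Since $JR(\bar\xi)$ is nonsingular and $\eta_k\to0$, the corresponding directions converge to the exact direction $\bar d$ for $\bar\xi$ and $\bar\sigma$. Lemma 3.1(c) gives $\nabla\psi(\bar\xi)^T\bar d<0$.

As $\nabla\psi$ is continuous, there is $\bar t\in(0,1]$ such that both tests in (S.2) hold for all $t\le\bar t$ and all large $k$ in the subsequence. For these $k$ we have $t_k\ge\beta\bar t$, so $\psi$ decreases by a fixed amount infinitely often. This contradicts the convergence of $\psi(\xi^k)$ to $\psi(\bar\xi)$ along the subsequence.

Hence $u^k\to0$, and Lemma 3.1(b) gives $\|u^k\|^2/\varepsilon_k\le C\|u^k\|^{2/3}\to0$. □

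### 3.1. Nonsingularity conditions

We verify the assumption of Theorem 3.4 under any one of the following hypotheses.

**(H1)** The matrix $Q(z)+\rho\varepsilon I$ is nonsingular for all $z\in Z_I$ and $\varepsilon>0$, and $(\mathrm B_{I_0})$ and $(\mathrm C_{I_0})$ hold.

**(H2)** $\rho=1$, $I_0=\emptyset$, and $Q(z)$ is a $P_0$-matrix for all $z\in Z_I$.

**(H3)** $\rho=0$ and $I_0=\emptyset$. For all $x$ and all $\lambda>0$, the matrix $J_xF(x,\lambda)$ is nonsingular and $M(x,\lambda)$ is a $P_0$-matrix. For each $\lambda>0$, $\|F(x,\lambda)\|\to\infty$ as $\|x\|\to\infty$.

The assumptions of Theorem 2.1 are the case $\rho=0$, $I_0=\{1,\dots,m\}$ of (H1). In general, $I_0$ need not contain any coupling constraint. For quadratic costs and affine constraints, (H3) is just the criterion of [5, Theorem 4.6].

We call constraint $i$ *fixed* if $g_i$ depends only on the blocks of its owners. Then $g_i$ is convex and $E_i=\nabla g_i$. Private constraints are fixed, and so are constraints owned by all players. Hypothesis (H2) allows $JH$ to be singular. For instance, it holds whenever all constraints are fixed and $f$ is monotone, since $Q$ is then positive semidefinite.

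**PROPOSITION 3.5.** *Let $JH$ be nonsingular on $Z_I$.*

(a) *If $I_0$ consists of fixed constraints that define a bounded set and have a Slater point, then (H1) holds with $\rho=0$.*

(b) *If for every variable $x_j$ the player who controls it has a constraint of the form $x_j\le b_j$ or $x_j\ge b_j$, then (H2) holds with $\rho=1$ and $I_0=\emptyset$.*

*Proof.* (a) The convex function $\max_{i\in I_0}g_i$ has a nonempty bounded level set and is therefore coercive. If $\hat x$ is the Slater point, $i\in I_0$, and $g_i(x)\ge0$, then $E_i(x)^T(\hat x-x)\le g_i(\hat x)-g_i(x)<0$.

(b) A bound on $x_j$ with index $i$ contributes to $Q(z)$ only the term $\lambda_i/w_i$ in position $(j,j)$. Increasing $\lambda_i$ keeps $z$ in $Z_I$. Hence $\det(Q(z)+D)\neq0$ for every diagonal $D\ge0$. This determinant is positive, as one sees from large $D$. Now set $D_{jj}=0$ on an index set $J$ and let the remaining diagonal entries tend to infinity. This gives $\det Q(z)_{JJ}\ge0$. □

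The multipliers of the unregularized constraints are controlled by the others. Note that $(\mathrm C_{I_0})$ holds trivially if $I_0=\emptyset$.

**LEMMA 3.6.** *Let $(\mathrm C_{I_0})$ hold. If $\xi^k\in\Omega$, $\{R(\xi^k)\}$ is bounded, and $x^k\to\bar x$, then $\|\lambda^k\|\le C(1+\|\Pi\lambda^k\|)$.*

*Proof.* If $i\in I_0$ and $g_i(\bar x)<0$, then $w_i^k>-g_i(x^k)\ge\alpha$ for large $k$, so $\lambda_i^k=c_i^k/w_i^k$ is bounded. For the other $i\in I_0$, the vector $d$ given by $(\mathrm C_{I_0})$ at $\bar x$ satisfies $E_i(x^k)^Td\le-\alpha$ for large $k$. The claim follows on multiplying

$$E(x^k)\lambda^k=s^k-f(x^k)-\rho\varepsilon_kx^k$$

by $d^T$, since the right-hand side is bounded. □

We use two classical facts.

- **(F1)** A proper local homeomorphism from a connected open subset of $\mathbb R^l$ into a convex open subset of $\mathbb R^l$ is a homeomorphism onto the latter [1, Chapter 3].
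- **(F2)** Let $G$ be a $C^1$ map on a product of open intervals, all of whose Jacobians are $P_0$-matrices. Then for distinct $y,y'$ there is an index $j$ with $y_j\ne y_j'$ and $(y_j-y_j')(G_j(y)-G_j(y'))\ge0$ [13].

**THEOREM 3.7.** *Under each of (H1)–(H3), $R$ is a $C^1$-diffeomorphism of $\Omega$ onto $V$.*

*Proof.* For $\xi\in\Omega$ put $w':=w+\varepsilon\Pi\lambda$ and $z':=(x,\lambda,w')$. Then $z'\in Z_I$. In $JR(\xi)$, add $\varepsilon\Pi_{ii}$ times the column of $w_i$ to the column of $\lambda_i$, and expand along the last row. What remains is $JH(z')$ with $\rho\varepsilon I$ added to its first diagonal block. As in (2.1),

$$|\det JR(\xi)|=w_1'\cdots w_m'\,\big|\det\big(Q(z')+\rho\varepsilon I\big)\big|. \tag{3.2}$$

This is nonzero under each hypothesis, so $R$ is a local diffeomorphism. The set $\Omega$ is connected, because the substitution $w\mapsto w-\max\{0,\varepsilon\Pi\lambda-g(x)\}$ maps it homeomorphically onto a convex set.

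By (F1), it remains to show that $R:\Omega\to V$ is proper. Let $\xi^k\in\Omega$ and $u^k=R(\xi^k)\to\bar u\in V$. Every accumulation point of $\{\xi^k\}$ lies in $\Omega$, and $w^k$ is determined by $x^k$, $\lambda^k$, and $u^k$ through (3.1). It thus suffices to find a bounded subsequence of $\{(x^k,\lambda^k)\}$.

For $i\notin I_0$, (3.1) gives $\lambda_i(r_i-g_i(x)+\varepsilon\lambda_i)=c_i$. Hence

$$\lambda_i=\ell_i(x,u):=\frac{g_i(x)-r_i+\sqrt{(g_i(x)-r_i)^2+4\varepsilon c_i}}{2\varepsilon}. \tag{3.3}$$

The function $\ell_i$ is positive and $C^1$ on $\mathbb R^n\times V$. With $w_i=c_i/\ell_i$, implicit differentiation gives $\nabla_x\ell_i=\frac{\ell_i}{w_i+\varepsilon\ell_i}\nabla g_i$.

*Case 1: (H1) holds.* Since $g_i(x^k)<r_i^k$ for $i\in I_0$, condition $(\mathrm B_{I_0})$ shows that $\{x^k\}$ is bounded. By (3.3), so is $\{\Pi\lambda^k\}$. Now apply Lemma 3.6 to a subsequence on which $x^k$ converges.

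*Case 2: (H2) holds.* Put $G(x,u):=F(x,\ell(x,u))$. Then $J_xG=Q(x,\ell,w+\varepsilon\ell)$, and the argument of $Q$ lies in $Z_I$. So (F2) applies to $G(\cdot,u)$ on $\mathbb R^n$. Moreover,

$$G(x^k,u^k)+\varepsilon_kx^k=s^k.$$

Pass to a subsequence on which $|x_j^k|\to\infty$ for $j$ in an index set $J$ and the other components are bounded. Suppose that $J\neq\emptyset$, and obtain $\tilde x^k$ from $x^k$ by setting the components in $J$ to zero. On a further subsequence, (F2) gives one $j\in J$ with

$$x_j^k\big(G_j(x^k,u^k)-G_j(\tilde x^k,u^k)\big)\ge0.$$

It follows that $\varepsilon_k|x_j^k|\le|s_j^k|+|G_j(\tilde x^k,u^k)|$. The right-hand side is bounded and $\varepsilon_k\to\bar\varepsilon>0$, a contradiction. Hence $\{x^k\}$ is bounded on the subsequence, and so is $\{\lambda^k\}$ by (3.3).

*Case 3: (H3) holds.* By (F1), the equation $F(x,\lambda)=s$ has a unique solution $x=\chi(\lambda,s)$ for all $\lambda>0$ and all $s$. The implicit function theorem shows that $\chi$ is $C^1$ and that $G(\lambda,s):=-g(\chi(\lambda,s))$ satisfies $J_\lambda G=M$. So (F2) applies to $G(\cdot,s)$ on $\mathbb R^m_{++}$. Moreover,

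$$w^k=r^k+G(\lambda^k,s^k)+\varepsilon_k\lambda^k.$$

Pass to a subsequence on which every $\lambda_j^k$ has a limit in $[0,\infty]$, and let $J$ be the set of indices with limit $0$ or $\infty$. Suppose that $J\ne\emptyset$, and obtain $\tilde\lambda^k$ from $\lambda^k$ by setting the components in $J$ to one. Then $\{G(\tilde\lambda^k,s^k)\}$ is bounded. On a further subsequence, (F2) gives one $j\in J$ with

$$(\lambda_j^k-1)\big(G_j(\lambda^k,s^k)-G_j(\tilde\lambda^k,s^k)\big)\ge0.$$

If $\lambda_j^k\to\infty$, then $G_j(\lambda^k,s^k)$ is bounded below, so $w_j^k\to\infty$ and $c_j^k\to\infty$. If $\lambda_j^k\to0$, then $G_j(\lambda^k,s^k)$ is bounded above, so $w_j^k$ is bounded and $c_j^k\to0$. Both contradict $\bar u\in V$. Hence $\lambda^k$ converges in $\mathbb R^m_{++}$, and $x^k=\chi(\lambda^k,s^k)$ converges as well. □

### 3.2. Boundedness

Theorems 3.4 and 3.7 drive the residual to zero even if the game has no solution. We now determine when the iterates approach equilibria.

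Let $X_0$ be the set defined by the fixed constraints in $I_0$, with $X_0=\mathbb R^n$ if there are none.

**DEFINITION 3.8.** *A point $\bar x\in X_0$ is* regular *if $X(\bar x)\ne\emptyset$ and $X$ is lower semicontinuous at $\bar x$ relative to $X_0$. The latter means that for every $y\in X(\bar x)$ and every sequence $\tilde x^k\to\bar x$ in $X_0$, there are $y^k\to y$ with $y^k\in X(\tilde x^k)$ for all large $k$.*

This is a pointwise form of the continuity assumption in Debreu's existence theorem [2]. It does not imply that multipliers exist. For example, if all constraints are fixed and consistent, then $X$ is constant and all points of $X_0$ are regular.

**LEMMA 3.9.** *Let $(\mathrm C_{I_0})$ hold, and let $\{\xi^k\}$ be a vanishing sequence with $x^k\to\bar x$. Then $\bar x\in X_0$. If $\bar x$ is regular, then $\bar x\in\mathcal S$.*

*Proof.* Put $h_k:=\|R(\xi^k)\|$. For $i\in I_0$ we have $g_i(x^k)<r_i^k\le h_k$, so $\bar x\in X_0$.

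Let $d$ be given by $(\mathrm C_{I_0})$ at $\bar x$. The fixed constraints in $I_0$ that are active at $\bar x$ satisfy $\nabla g_i^Td\le-\alpha$ near $\bar x$. Hence $\tilde x^k:=x^k+\alpha^{-1}h_kd$ lies in $X_0$ for large $k$.

Let $\bar x$ be regular and $y\in X(\bar x)$. Choose $y^k\in X(\tilde x^k)$ with $y^k\to y$. Since $g$ is locally Lipschitz, $g_i(y^k;x^k)\le Ch_k$ for all $i$. By convexity, (3.1), and $r^k>0$,

$$-E_i(x^k)^T(y^k-x^k)\ge g_i(x^k)-Ch_k\ge\varepsilon_k\Pi_{ii}\lambda_i^k-w_i^k-Ch_k.$$

Multiply by $\lambda_i^k$, sum over $i$, and use $f(x^k)=s^k-\rho\varepsilon_kx^k-E(x^k)\lambda^k$. The quantities $\|s^k\|$, $\varepsilon_k$, and $(\lambda^k)^Tw^k$ are $O(h_k)$. Together with Lemma 3.6 this gives

$$\begin{aligned}
f(x^k)^T(y^k-x^k)&\ge\varepsilon_k\|\Pi\lambda^k\|^2-Ch_k\big(1+\|\Pi\lambda^k\|\big)\\
&\ge\frac{\varepsilon_k}2\|\Pi\lambda^k\|^2-Ch_k-\frac{C^2h_k^2}{2\varepsilon_k}.
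\end{aligned}$$

The last two terms tend to zero because the sequence is vanishing. Hence $f(\bar x)^T(y-\bar x)\ge0$ for every $y\in X(\bar x)$.

Since $X(\bar x)\neq\emptyset$, the same inequality shows that $\varepsilon_k\|\Pi\lambda^k\|^2$ is bounded. Thus $\varepsilon_k\Pi\lambda^k\to0$. From $g(x^k)\le r^k+\varepsilon_k\Pi\lambda^k$ we obtain $g(\bar x)\le0$, that is, $\bar x\in X(\bar x)$. □

We can now prove the main result.

**THEOREM 3.10.** *Assume one of (H1)–(H3) and (2.2), and let $\{\xi^k\}$ be generated by Algorithm 3.2 from any $\xi^0\in\Omega$. Then $R(\xi^k)\to0$, and every accumulation point of $\{(x^k,\lambda^k)\}$ lies in $\mathcal K$. Moreover:*

(a) *If $\mathcal K$ is nonempty and bounded, or merely has a bounded connected component, then $\mathcal K$ is compact and $\{\xi^k\}$ is bounded.*

(b) *If $\mathcal K$ has an isolated point, then this is the only KKT point, and $\{(x^k,\lambda^k)\}$ converges to it.*

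(c) *If $\mathcal K\ne\emptyset$, $\mathcal S$ is bounded, and all points of $X_0$ in some neighborhood of $\operatorname{cl}\mathcal S$ are regular, then $\{x^k\}$ is bounded and all its accumulation points lie in $\mathcal S$.*

(d) *If (H1) holds and all points of $X_0$ are regular, then the conclusion of (c) holds, whether or not KKT points exist.*

*Proof.* By Theorems 3.4 and 3.7, the sequence is vanishing. This proves the first two assertions.

For $\delta>0$ let

$$\Omega_\delta:=\{\xi\in\Omega\mid\|R(\xi)\|^2<\delta\varepsilon\}.$$

Each $\Omega_\delta$ contains all but finitely many iterates. By Theorem 3.7, $\Omega_\delta$ is homeomorphic to the intersection of $V$ with the open ball of center $(0,\dots,0,\delta/2)$ and radius $\delta/2$. Hence $\Omega_\delta$ is connected.

Every KKT point $(\bar x,\bar\lambda)$ can be approached from within $\Omega_\delta$. Indeed, for $t>0$ let

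$$\xi(t):=\big(\bar x,\ \bar\lambda+te,\ -g(\bar x)+te+t\Pi(\bar\lambda+te),\ t\big). \tag{3.4}$$

Then $\xi(t)\in\Omega$ and $R(\xi(t))=O(t)$, so $\xi(t)\in\Omega_\delta$ for small $t$.

Let $\operatorname{pr}$ denote one of the projections $\xi\mapsto x$ and $\xi\mapsto(x,\lambda)$.

*Claim.* Let $U$ be a bounded open set that contains the projection of a KKT point. Suppose that no point of $\partial U$ is the limit of the projections of a vanishing sequence. Then $\operatorname{pr}(\Omega_\delta)\subseteq U$ for some $\delta>0$.

If $\operatorname{pr}(\Omega_{1/j})$ met the compact set $\partial U$ for every $j\in\mathbb N$, we would obtain a vanishing sequence whose projections converge to a point of $\partial U$. So some set $\operatorname{pr}(\Omega_\delta)$ misses $\partial U$. This set is connected, and it meets $U$ by (3.4). It is therefore contained in $U$, which proves the claim.

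(a) We first find a bounded open set $U$ that meets $\mathcal K$ and satisfies $\partial U\cap\mathcal K=\emptyset$. Let $B$ be a closed ball whose interior contains the bounded component. This component is also a component of the compact set $\mathcal K\cap B$, so it is the intersection of the relatively open and closed subsets of $\mathcal K\cap B$ that contain it. By compactness, one of these subsets, say $\mathcal K'$, misses $\partial B$. Then $\mathcal K'$ is compact and $\mathcal K\setminus\mathcal K'$ is closed, so a small neighborhood $U$ of $\mathcal K'$ will do.

The limits of the $(x,\lambda)$-parts of vanishing sequences lie in $\mathcal K$, so the claim applies. Thus $(x^k,\lambda^k)\in U$ for large $k$, and $\{\xi^k\}$ is bounded by (3.1). By (3.4), $\mathcal K\subseteq\operatorname{cl}U$, so $\mathcal K$ is compact.

(b) In the preceding argument, take for $U$ a ball whose closure contains the isolated point and no other KKT point. Then $\mathcal K$ is a singleton, and the bounded sequence $\{(x^k,\lambda^k)\}$ has only one accumulation point.

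(c) Choose a bounded open set $U\supseteq\operatorname{cl}\mathcal S$ such that all points of $X_0\cap\operatorname{cl}U$ are regular. By Lemma 3.9, any limit in $\operatorname{cl}U$ of the $x$-parts of a vanishing sequence lies in $\mathcal S$, and hence not in $\partial U$. The claim gives $x^k\in U$ for large $k$. A second application of Lemma 3.9 shows that all accumulation points lie in $\mathcal S$.

(d) Since $g_i(x^k)<r_i^k$ for $i\in I_0$, condition $(\mathrm B_{I_0})$ makes $\{x^k\}$ bounded. Now apply Lemma 3.9. □

*Remark 3.11.*

(a) Under the assumptions of Theorem 2.1, take $\rho=0$ and $\Pi=0$. Then $(\mathrm B_{I_0})$ and Lemma 3.6 show that $\Omega_1$ is bounded. So the iterates have an accumulation point, and $\mathcal K$ is nonempty. It is bounded by (3.4). The hypotheses of Theorem 2.1 thus imply those of Theorem 3.10(a).

(b) The converse fails. In Example 2.3, Proposition 3.5 and Theorem 3.10(b) give convergence to the equilibrium from every starting point, although player 1 is infeasible whenever $0<x_2<1$. Likewise, Examples 3.4 and 4.9 of [5] violate the coercivity assumption of Theorem 2.1, but they satisfy (H3) and have a single KKT point.

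For almost all data, solvability of the KKT system is enough. Given $(q,b)\in\mathbb R^n\times\mathbb R^m$, let GNEP$(q,b)$ be the game with costs $\theta_\nu(x)-(q^\nu)^Tx^\nu$ and constraints $g(x)-b\le0$.

**COROLLARY 3.12.** *There is a Lebesgue null set $\mathcal N\subseteq\mathbb R^{n+m}$ with the following property. Let $(q,b)\notin\mathcal N$, let GNEP$(q,b)$ satisfy one of (H1)–(H3), and apply Algorithm 3.2 to it with (2.2). If the game has a KKT point, then this point is unique and $\{(x^k,\lambda^k)\}$ converges to it. Otherwise $\|(x^k,\lambda^k)\|\to\infty$.*

*Proof.* For $A\subseteq\{1,\dots,m\}$, restrict the map $(x,\lambda,w)\mapsto(F(x,\lambda),g(x)+w)$ to the subspace where $w_i=0$ for $i\in A$ and $\lambda_i=0$ for $i\notin A$. This gives a $C^1$ map $\Phi_A$ between spaces of dimension $n+m$. By Sard's theorem, the critical values of all the maps $\Phi_A$ form a null set $\mathcal N$.

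Every KKT point of GNEP$(q,b)$, together with its slack, lies in some fiber $\Phi_A^{-1}(q,b)$. For $(q,b)\notin\mathcal N$, each fiber has finitely many points in every bounded set. So all KKT points are isolated, and Theorem 3.10 gives both assertions. □

Hypothesis (H3) does not depend on $(q,b)$. The exceptional set in Corollary 3.12 cannot be omitted.

*Example 3.13.* Let both players have zero cost. Player 1 has the constraints $-1\le x_1\le1$, and player 2 has the constraints $-1\le x_2\le1$ and $x_2-x_1+\frac32\le0$. The matrix $Q$ is triangular with positive diagonal, so (H1) holds with $\rho=0$ and with $I_0$ consisting of the bounds. Every feasible point is a KKT point with $\lambda=0$, and feasibility requires $x_1\ge\frac12$.

Start with $x_1=0$ and with equal multipliers and equal slacks for the two bounds of player 1. Use exact directions. The stationarity row of player 1 forces equal changes in these multipliers. The complementarity rows then force equal changes in the slacks, and the constraint rows force $x_1$ to stay at zero. Thus no accumulation point is feasible. Here the solution $(\frac12,-1)$ has unbounded multipliers and is not regular.

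## 4. An iteration bound

The hypotheses of section 3.1 give no explicit bound on the inverse Jacobians. In the cases below, such a bound follows from the structure of the determinant.

**THEOREM 4.1.** *In the setting of Theorem 3.10(a), let $\eta_k=0$ for all $k$, and let the second derivatives of all $\theta_\nu$ and $g_i$ be locally Lipschitz. Assume also one of the following:*

(i) *(H2) holds;*

(ii) *$\rho=0$ and $g$ is affine;*

(iii) *$\rho=0$ and $J_xF$ is nonsingular on $\mathcal K$.*

*Then there is a constant $C$ such that, for every $\delta\in(0,1)$, at most $C\delta^{-(3\rho n+2m+2\zeta+1)}$ indices $k$ satisfy $\|H(x^k,\lambda^k,w^k)\|\ge\delta$.*

*Proof.* Put $h_k:=\|R(\xi^k)\|$. We consider only large $k$, so that $h_k\le1$, and drop the index where convenient. We first show that

$$|\det JR(\xi)|\ge\alpha\,\varepsilon^{\rho n}\prod_{i=1}^m\min\{\lambda_i,w_i,r_i\} \tag{4.1}$$

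along the iterates. In case (i), this follows from (3.2) and $\det(Q+\varepsilon I)\ge\varepsilon^n$.

In the other two cases, $JH$ is nonsingular on $Z_I$ and $|\det JR(\xi)|=|\det JH(z')|$. We use the following fact. If a polynomial is affine in each variable and has no zero in $\mathbb R^m_{++}$, then its nonzero coefficients have a common sign. To see this, isolate the coefficient of $\prod_{i\in J}t_i$ by setting $t_i=T$ for $i\in J$ and $t_i=1/T$ otherwise, dividing by $T^{|J|}$, and letting $T\to\infty$.

In case (ii), every positive vector occurs as $(\lambda_i/w_i)_i$ for a point of $Z_I$ with given $x$. So the fact applies to

$$t\mapsto\det\big(Jf(x)+E\operatorname{diag}(t)Jg\big)=\sum_Jb_J(x)\prod_{i\in J}t_i.$$

The sum $\sum_J|b_J(x)|$ is continuous and positive, hence bounded away from zero along the iterates. By (2.1),

$$|\det JH(z')|=\sum_J|b_J(x)|\prod_{i\in J}\lambda_i\prod_{i\notin J}w_i',$$

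which gives (4.1).

In case (iii), apply the fact to $t\mapsto\det JH(x,\lambda,\max\{0,-g(x)\}+t)$. By (2.1), the coefficient of $t_1\cdots t_m$ is $\pm\det J_xF(x,\lambda)$. It is bounded away from zero for large $k$, because the iterates are bounded and accumulate only in $\mathcal K$. The point $z'$ corresponds to

$$t_i=\min\{w_i',\,g_i(x)+w_i'\}\ge\min\{w_i,r_i\},$$

and (4.1) follows again.

Since the iterates are bounded, $\min\{\lambda_i,w_i,r_i\}\ge\alpha r_ic_i$. Let $\mu_k$ be the smallest of the last $2m+1$ components of $R(\xi^k)$. Cramer's rule, (4.1), and Lemma 3.1(b) give

$$\|d^k\|\le Ch_k^{\,1-4\rho n/3-2m-\kappa/2},\qquad \mu_k\ge\alpha h_k^{\,4/3+\kappa/2}.$$

Consequently,

$$\frac{\mu_k^2}{\|d^k\|^2}\ge\alpha h_k^\vartheta,\qquad\vartheta:=\tfrac83\rho n+2m+2\zeta+\tfrac23.$$

The maps $R$ and $JR$ are Lipschitz on bounded sets. On a ball of radius $\alpha\mu_k$ around $\xi^k$, the last $2m+1$ components of $R$ therefore stay above $\mu_k/2$. This ball lies in $\Omega$, and $\nabla\psi$ is Lipschitz on it with constant $C/\mu_k^2$. By Lemma 3.1(c) and (2.2), $\nabla\psi(\xi^k)^Td^k\le-\alpha$. So both tests in (S.2) hold whenever $t\le\alpha\min\{1,\mu_k^2/\|d^k\|^2\}$, and

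$$\psi(\xi^{k+1})\le\psi(\xi^k)-\alpha h_k^\vartheta.$$

At the last index with $h_k\ge\delta$, Lemma 3.1(a) gives $\psi(\xi^k)\ge\frac\kappa2\log\delta$. Hence at most $C\delta^{-\vartheta}(1+|\log\delta|)$ indices satisfy $h_k\ge\delta$. Finally, $\|H(x^k,\lambda^k,w^k)\|\le Ch_k$ by (3.1) and boundedness, and $\vartheta<3\rho n+2m+2\zeta+1$. □

The constant $C$ depends on the game and on the run of the algorithm. We do not claim that the exponent is optimal.
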